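# STRUCTURING CAUSAL TREE MODELS WITH NON-NORMAL HIDDEN VARIABLES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper asks what is lost by requiring, as in [Xu and Pearl, 1987], that the hidden causes of normally distributed observations be normal themselves. If the hidden variables are real and act monotonically, nothing is lost. Whatever their distributions, and however nonlinear the links, the observed correlations satisfy all the equalities and inequalities of a normal model on the same tree. For larger hidden causes the answer is different, and the possible loss is quadratic. If a hidden variable with $(\log 1/\varepsilon)^d$ states makes the observations independent up to error $\varepsilon$, for arbitrarily small $\varepsilon$, then $O(d^2)$ normal variables do so exactly. The square cannot be removed: some normal distributions of $n$ variables require $n-O(\sqrt n)$ normal hidden variables and yet admit $d=O(\sqrt n)$.

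## I. INTRODUCTION

A causal tree explains the dependencies among observed variables by hidden ones, arranged so that evidence can be propagated locally [Pearl, 1986]. For continuous observations, [Xu and Pearl, 1987] showed that a triangle inequality on correlations decides when three normal variables have a common center, and that equalities among four variables reveal the topology. Their model is now completely described [Shiers et al., 1016; see the 2016 entry in the references], including trees with nodes of any degree [Leung and Drton, 2018].

This theory assumes that the leaves are normal, which can be tested, and that the hidden variables are jointly normal with them, which cannot. A failure of its conditions might therefore mean only that the auxiliary variables were sought in too small a class.

Earlier work relaxes the second assumption in several ways. Rank constraints on covariances survive nonlinearity if the equations below the separating variables remain linear [Spirtes, 2013], and [Li et al., 2026] study rank constraints on Hessians for nonlinear models. A star is identifiable among models whose links are injective operators [Hu and Schennach, 2008]. Closest to our first result is [Holland and Rosenbaum, 1986], whose conditional association property gives the triangle inequality for a single monotone common cause. Finally, when a hidden variable is charged for its mutual information with the observations, maximum entropy arguments favor normal variables (e.g., [Xu, Liu and Chen, 2016]).

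We answer the question in two settings. For every tree with monotone links, normal leaves can be explained by normal hidden variables on the same tree (Theorem 4). For stars with arbitrary links, we measure the center by its number of states, which governs the cost of propagation. Here non-normal centers can reduce the effective dimension to the order of its square root (Theorem 6), and no further (Theorem 5). The saving occurs for almost every model with about $\sqrt n$ common causes once a single, sufficiently noisy, common effect has been observed.

## II. THEORETICAL BACKGROUND

### A. Nomenclature and Problem Statement

Let $x=(x_1,\dots,x_n)$ have a normal density $f$ with mean zero, covariance $\Sigma$, precision $K=\Sigma^{-1}$ and correlations $\rho_{ij}$. The letters $c,C$ denote positive constants that may depend on $f$.

A *causal tree* is a tree $T$, rooted at any node, whose leaves carry the $x_i$. Each internal node has at least three neighbors and carries a real hidden variable of arbitrary distribution. The variables are generated from the root by one conditional distribution, or *link*, per edge.

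A link from $y$ to $z$ is *increasing* if $P(z>s\mid y)$ is nondecreasing in $y$ for every $s$. Decreasing links are defined likewise, and a tree is *monotone* if each link is of one of these two kinds. These are the qualitative influences of [Wellman, 1990]. Some such restriction is needed, since an unrestricted real variable can encode all of $x$. A tree is *normal* if all its variables are jointly normal, with edge correlations $\pm1$ allowed. Normal trees are monotone. Our first problem is whether monotone trees generate any further normal densities.

For larger hidden causes we compare two quantities.

* $r$ is the least dimension of a vector $w$, jointly normal with $x$, given which the $x_i$ are independent. Thus $r=\min\operatorname{rank}(\Sigma-D)$ over diagonal $D$ with $0\preceq D\preceq\Sigma$.
* $N(\varepsilon)$ is the least $N$ such that a mixture of $N$ product distributions is within total variation distance $\varepsilon$ of $f$. Such a mixture is a star with an $N$-valued center and arbitrary links.

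If $r$ is attained with $D\succ0$, then

$$N(\varepsilon)=O\big((\log 1/\varepsilon)^r\big).\tag{1}$$

To see this, restrict a standard normal $w$ to a lattice of spacing $h$. Its posterior is normal with a fixed nonsingular covariance, so by Poisson summation $f$ changes by a factor $1+O(e^{-c/h^2})$. Take $h=c/\sqrt{\log(1/\varepsilon)}$ and discard the points with $|w|>C\sqrt{\log(1/\varepsilon)}$.

The exponent in (1) therefore plays the role of a dimension. Our second problem is how far below $r$ it can be brought.

### B. Two Known Theorems

The first is the four-point theorem for tree metrics [Buneman, 1974], applied to $-\log\rho_{ij}$; see [Shiers et al., 2016; Leung and Drton, 2018].

**Theorem 1:** Positive correlations $\rho_{ij}$ arise from a normal tree on $T$ if and only if

$$\rho_{ij}\rho_{ik}\le\rho_{jk}\tag{2}$$

for all distinct $i,j,k$, and

$$\rho_{ik}\rho_{jl}=\rho_{il}\rho_{jk}\le\rho_{ij}\rho_{kl}\tag{3}$$

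whenever the paths from $i$ to $j$ and from $k$ to $l$ share no edge.

The second is the extremality theorem of [Kleinbock and Margulis, 1998], applied to monomials. It is needed only in Section VI.

**Theorem 2:** For almost every $\xi\in\mathbb R^q$ and every integer $\ell\geq 2$ there is $c>0$ with the following property. If $\pi$ is a nonzero integer polynomial, of degree less than $\ell$ in each variable and with coefficients bounded by $H\geq1$, then $|\pi(\xi)|\ge cH^{-\ell^q}$.

## III. NORMAL TRIPLETS WITH A MONOTONE CENTER

Let $x_1,x_2,x_3$ be jointly normal with unit variances and positive correlations, and independent given a real variable $w$. Assume that the links from $w$ to $x_2$ and $x_3$ are increasing. Nothing is assumed about the dependence of $x_1$ on $w$. For $\{i,j,k\}=\{1,2,3\}$ put

$$\lambda_i=(\rho_{ij}\rho_{ik}/\rho_{jk})^{1/2},\qquad \psi_i=1-\lambda_i^2 .$$

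Then $\rho_{ij}=\lambda_i\lambda_j$, but we do not yet know that $\psi_i\ge0$. Define

$$s(w)=E[x_2\mid w]/\lambda_2,\qquad L(t,w)=\log E[e^{tx_3}\mid w].$$

After a null set of states is discarded, these are finite for all $t$. The function $s$ is nondecreasing. The function $L$ is smooth and convex in $t$, vanishes at $t=0$, and is nondecreasing in $w$ for $t\ge0$. We write $L'=\partial L/\partial t$.

Given real numbers $\tau,\sigma$, reweight the joint distribution by $e^{t_1x_1+\tau x_3}$, where $\lambda_1t_1+\lambda_3\tau=\sigma$. Under the new distribution $x_2$ and $x_3$ have unit variances and means $\lambda_2\sigma$ and $\lambda_3\sigma+\psi_3\tau$. By conditional independence, their new conditional means given $w$ are $\lambda_2s(w)$ and $L'(\tau,w)$. Each conditional mean has variance at most 1. Hence there is a state $w(\tau,\sigma)$ at which

$$|s(w)-\sigma|\le\kappa,\qquad |L'(\tau,w)-\lambda_3\sigma-\psi_3\tau|\le\kappa,\tag{4}$$

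where $\kappa=\sqrt2\max(1,1/\lambda_2)$.

Each such state gives one slope of $L$, and monotonicity allows the slopes to be joined. Fix a state $w_0$ and $t>0$. Let $J=\lceil\sqrt t\,\rceil$ and $\tau_j=t(1-j/J)$, and put

$$w_j=w(\tau_{j-1},\,s(w_0)+3\kappa j),\qquad j=1,\dots,J .$$

By (4), $s(w_j)>s(w_{j-1})$, so $w_j>w_{j-1}$. Monotonicity and convexity give

$$L(\tau_{j-1},w_{j-1})\le L(\tau_{j-1},w_j)\le L(\tau_j,w_j)+\frac tJ\,L'(\tau_{j-1},w_j).$$

Summing over $j$ and using (4), we find

$$L(t,w_0)\le\lambda_3ts(w_0)+\psi_3t^2/2+C(tJ+t^2/J).$$

For the lower bound use the decreasing states $w_j=w(\tau_j,\,s(w_0)-3\kappa j)$, for which

$$L(\tau_{j-1},w_{j-1})\ge L(\tau_{j-1},w_j)\ge L(\tau_j,w_j)+\frac tJ\,L'(\tau_j,w_j).$$

Negating all four variables preserves the hypotheses and covers $t<0$. Thus

$$|L(t,w)-\lambda_3ts(w)-\psi_3t^2/2|\le C(|t|+|t|^{3/2}).$$

Dividing by $|t|$ and letting $t\to0$ shows that $|E[x_3\mid w]-\lambda_3s(w)|\le C$. We have proved the following.

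**Theorem 3:** Under the assumptions of this section, for almost every $w$ and all real $t$,

$$\Big|\log E[e^{tx_3}\mid w]-tE[x_3\mid w]-\tfrac12(1-\lambda_3^2)t^2\Big|\le C(|t|+|t|^{3/2}),\tag{5}$$

where $C$ depends only on the correlations.

**Discussion:**

1. In a normal star the left side of (5) is zero. Every other monotone link must imitate the tails of the normal one, uniformly in $w$.

2. By (5), $\lambda_3$ is determined by the link from $w$ to $x_3$ alone. It does not depend on which two variables complete the triplet.

## IV. STRUCTURING MONOTONE CAUSAL TREES

Let a monotone tree on $T$ have leaf density $f$, with unit variances and all $\rho_{ij}\ne0$. Changing signs of variables from the root downward makes every link increasing. Compositions of increasing links are increasing. Two leaves are then independent given their last common ancestor, with nondecreasing conditional means, so all $\rho_{ij}>0$.

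Three leaves are independent given the center of their triplet, and at least two of them descend from that center. Consequently, (5) applies to every leaf of a triplet that descends from its center.

**Triplets.** Let $x_2,x_3$ descend from the center $w$ of $(1,2,3)$. By Jensen's inequality, $\log E[e^{tx_3}\mid w]\ge tE[x_3\mid w]$. Letting $t\to\infty$ in (5) gives $\lambda_3\le1$, and likewise $\lambda_2\le1$.

For the remaining leaf, put $\mu_3=E[x_3\mid w]$. Compute $Ee^{tx_1+t'x_3}$ by conditioning on $w$, and compare the result with its normal value. By (5),

$$\log Ee^{tx_1+t'\mu_3}=\tfrac12(t^2+2\rho_{13}tt'+\lambda_3^2t'^2)+o(t^2+t'^2)$$

as $(t,t')\to\infty$. The left side is nonnegative, so the quadratic form is positive semidefinite. Hence $\rho_{13}\le\lambda_3$, that is, $\lambda_1\le1$. This proves (2).

**Quadruples.** Let the paths from $i$ to $j$ and from $k$ to $l$ share no edge. Let $u$ be the center of $(i,j,k)$ and $v$ the common center of $(i,k,l)$ and $(j,k,l)$; possibly $u=v$. The branches from $u$ toward $i$ and $j$, and from $v$ toward $k$ and $l$, are disjoint. At most one of them contains the root. After relabeling, $j$ descends from $u$, and $k,l$ descend from $v$.

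The link from $v$ to $x_k$ has the same coefficient in (5) for both triplets:

$$\beta^2:=\rho_{jk}\rho_{kl}/\rho_{jl}=\rho_{ik}\rho_{kl}/\rho_{il}.$$

This is the equality in (3). Now put $\alpha^2=\rho_{ij}\rho_{jk}/\rho_{ik}$, $\mu_j=E[x_j\mid u]$ and $\mu_k=E[x_k\mid v]$. Conditioning $Ee^{tx_j+t'x_k}$ on $(u,v)$ and applying (5) twice gives

$$0\le\log Ee^{t\mu_j+t'\mu_k}=\tfrac12(\alpha^2t^2+2\rho_{jk}tt'+\beta^2t'^2)+o(t^2+t'^2).$$

Therefore $\rho_{jk}^2\le\alpha^2\beta^2$, which is the inequality in (3).

**Limits.** Suppose only that $f$ is a weak limit of leaf distributions of monotone trees on $T$. Passing to a subsequence and changing signs, we may take all links to be increasing. Replace each variable by a uniform variable on $[0,1]$ of which it is a nondecreasing function, using independent randomization at atoms. The links remain increasing.

For a link from $U$ to $U'$, the function $P(U\le s,U'\le s')$ is Lipschitz, and concave in $s$. Along a subsequence these functions converge uniformly, and their limits define increasing links. By concavity, the derivatives $P(U'\le s'\mid U=s)$ converge for almost every $s$. The operators $g\mapsto E[g(U')\mid U]$ are contractions of $L^1$, so they converge on every $g\in L^1$. Induction from the leaves to the root now shows that the joint distribution functions of the leaves converge to that of the limiting tree. Thus $f$ itself comes from a monotone tree.

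Together with Theorem 1, these steps give our first main result.

**Theorem 4:** Let $f$ be normal with nonzero correlations, and let $T$ be any rooted tree as in Section II. The following are equivalent.

a. $f$ is the leaf density of a normal tree on $T$.

b. $f$ is the leaf density of a monotone tree on $T$.

c. $f$ is a weak limit of leaf distributions of monotone trees on $T$.

**Discussion:**

1. The quadruple tests of [Xu and Pearl, 1987] are valid for every monotone mechanism with normal leaves. They recover $T$, except that internal edges of correlation $\pm1$ in (a) are contracted.

2. Monotonicity is preserved by increasing transformations of the leaves. The theorem therefore applies to any continuous distribution with a normal copula, using the correlations of that copula.

3. By (c), a normal density violating the conditions is at a positive distance from all monotone trees on $T$. The proof uses the tails of $f$, so this distance may be very small. We do not claim that the true links are normal, only that they obey (5).

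## V. FROM FEW STATES TO FEW NORMAL VARIABLES

We now allow arbitrary links and zero correlations. Suppose that $N(\varepsilon)\le C(\log1/\varepsilon)^d$ along a sequence $\varepsilon\to0$. We shall bound $r$ in terms of $d$.

### A. The Region Covered by One State

Let $R$ be the largest integer such that $f\ge\varepsilon$ on $Q=[-R,R]^n$. Then $R$ is of order $\sqrt{\log(1/\varepsilon)}$. Write the approximating mixture as $\sum_wm_w$, where each $m_w$ is a product measure that includes its weight. Let $g_w=m_w/f$ on $Q$. For every Borel set $B\subseteq Q$,

$$\Big|\sum_wg_w(B)-\operatorname{vol}(B)\Big|\le1.\tag{6}$$

Some $g=g_w$ therefore has total mass $Z\ge cR^{n-2d}$.

Divide $Q$ into unit cells, and call a cell *heavy* if its $g$-mass is at least $Z/(2(2R)^n)$. The heavy cells carry at least half the mass, and by (6) each carries at most 2. Let $Y$ consist of their lowest corners. Then

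$$|Y|\ge cR^{n-2d}.\tag{7}$$

For $S\subseteq\{1,\dots,n\}$ define $B_S(y)=y_S^tK_{S,S^c}\,y_{S^c}$. Exchanging the $S$-coordinates of $x$ and $x'$ preserves $m_w\otimes m_w$ and multiplies $f(x)f(x')$ by $e^{B_S(x-x')}$. Hence

$$\iint e^{-B_S(x-x')}\,g(dx)\,g(dx')=Z^2.$$

It follows that, for each $S$, any two heavy cells contain points $x,x'$ with

$$B_S(x-x')\ge-C\log R.\tag{8}$$

We turn (8) into a count by a signature argument, an idea used for optimal transport plans in [Pass, 2012]. Let $\mathcal H$ be a fixed quadratic form on $\mathbb R^m$ with $\nu$ negative eigenvalues. Let $X\subseteq\mathbb Z^m\cap[-R,R]^m$ satisfy

$$\mathcal H(y-y')\ge-C(\log R+|y-y'|)\quad\text{for all }y,y'\in X.$$

Then

$$|X|\le CR^{m-\nu}(\log R)^{m/2}.\tag{9}$$

Indeed, project $X$ onto the orthogonal complement of the negative eigenspace. The image meets $O(R^{m-\nu})$ unit cubes. Two points projecting into the same cube satisfy $\mathcal H(y-y')\le C-c|y-y'|^2$, so they are within $C\sqrt{\log R}$ of each other.

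The form $B_S$ has $\operatorname{rank}K_{S,S^c}$ negative eigenvalues. Letting $R\to\infty$ in (7)–(9), we obtain

$$p:=\max_S\operatorname{rank}K_{S,S^c}\le2d.\tag{10}$$

### B. Constructing the Normal Center

If $p=0$ then $r=0$, so assume $p\geq1$. Choose disjoint sets $I,J$ of size $p$ with $K_{IJ}$ invertible, and let $U$ contain the remaining indices. For distinct $i,j\in U$, the submatrix with rows $I\cup\{i\}$ and columns $J\cup\{j\}$ is singular. Hence $K_{ij}=K_{iJ}K_{IJ}^{-1}K_{Ij}$, and

$$K_{UU}=\Delta-A,\qquad A=-K_{UJ}K_{IJ}^{-1}K_{IU},$$

with $\Delta$ diagonal. In particular, $A$ is symmetric and has rank at most $p$.

Choose a maximal family of disjoint sets $S_1,\dots,S_t\subseteq U$ on which $A$ has a negative principal minor. Each has at most $p$ elements. On the rest $U'$ of $U$, the matrix $A$ is positive semidefinite.

Given the at most $(t+2)p$ variables outside $U'$, the vector $x_{U'}$ has precision $\Delta_{U'}-A_{U'U'}$. Its conditional covariance is thus $\Delta_{U'}^{-1}$ plus a positive semidefinite matrix of rank at most $p$. Placing the outside variables and $p$ further factors in the center gives

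$$r\le(t+3)p.\tag{11}$$

It remains to bound $t$. Define $\Phi(y)=K_{U,I\cup J}\,y_{I\cup J}-Ay_U$. Its range lies in the column space of $K_{U,I\cup J}$, so its rank is at most $p$. For $S\subseteq U$,

$$B_S(y)=y_S^tA_{SS}\,y_S+y_S^t\Phi(y)_S.\tag{12}$$

Partition $Y$ into $O(R^p)$ classes, on each of which $\Phi$ varies by $O(1)$. By (8) and (12), the projection of one class onto the coordinates $S=S_j$ satisfies the hypothesis of (9) for the form $A_{SS}$, which has a negative eigenvalue. This projection therefore has at most $R^{|S|-1+o(1)}$ points.

Since the $S_j$ are disjoint, $|Y|\le R^{p+n-t+o(1)}$. Comparison with (7) gives $t\le2d+p\le4d$. With (10) and (11), this proves our second main result.

**Theorem 5:** Let $f$ be any normal density. If $N(\varepsilon)=O((\log1/\varepsilon)^d)$ along a sequence $\varepsilon\to0$, then $p\le2d$ and

$$r\le(4d+3)p\le8d^2+6d.$$

## VI. STARS FOR WHICH NORMAL VARIABLES ARE WASTEFUL

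Let $1\le k\le n-2$, let $a$ be a $k\times n$ matrix, and let $\Delta$ be diagonal with $\Delta-a^ta\succ0$. The latter is the precision matrix of a normal model with $k$ common causes. Observe a common effect, namely $\sum_ix_i$ plus independent normal noise of variance $1/\theta$, to be zero. The resulting density $f$ has precision

$$K=\Delta-A,\qquad A=a^ta-\theta\mathbf 1\mathbf 1^t.\tag{13}$$

We show that a normal star for $f$ needs nearly $n$ hidden variables, while a non-normal star achieves the exponent $O(k+n/k)$.

### A. Normal Centers and Normal Links

For almost every $a$, the map $x\mapsto(ax,\mathbf 1^tx)$ is invertible on every set of $k+1$ coordinates. Hence there is $\gamma>0$ such that every principal submatrix of $A$ of order $k+1$ has an eigenvalue at most $-2\gamma$.

Suppose that $G$ is diagonal and $G+A_{UU}\succ-\gamma I$ for an index set $U$. Then at most $k$ diagonal entries of $G$ are at most $\gamma$. Taking vectors that vanish on those coordinates and have sum zero, we see that

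$$G+A_{UU}\succeq\gamma I\quad\text{on a subspace of dimension at least }|U|-k-1.\tag{14}$$

Now let $\Sigma-D\succeq0$ have rank $r$, with $D\succeq 0$ diagonal, and let $U=\{i:D_{ii}>0\}$. Given $x_{U^c}$, the covariance of $x_U$ is $D_U$ plus a positive semidefinite matrix of rank $r-|U^c|$. Thus $D_U^{-1}-K_{UU}$ is positive semidefinite of that rank. It has the form $G+A_{UU}$, so (14) gives

$$r\ge n-k-1.\tag{15}$$

Nor does it help to use a discrete center with normal links. Suppose that every $m_w$ in (6) is a weighted product of normal densities. Then $g_w$ has a density whose logarithm is quadratic, with Hessian $-(G+A)$ for some diagonal $G$. There are two cases.

* Suppose $G+A$ has a unit eigenvector $e$ with eigenvalue at most $-\gamma$. Then $g_w(x+Re/2)+g_w(x-Re/2)\ge2e^{\gamma R^2/8}g_w(x)$. By (6), $g_w(Q/2)\le1$ for large $R$.
* Otherwise (14) applies, and $g_w$ is strongly log-concave along each translate of the subspace in (14). On each such section of $Q$, half the mass lies within a bounded distance of its mean, by the variance inequality of [Brascamp and Lieb, 1976]. So half of $g_w(Q)$ lies in a set of volume $O(R^{k+1})$, and (6) gives $g_w(Q)=O(R^{k+1})$.

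Since $\sum_wg_w(Q/2)\ge R^n-1$, such a mixture has at least $cR^{n-k-1}$ components.

### B. A Coloring of the Line

We claim that for almost every $a$ there is a constant $\Lambda$ with the following property. For every large $R$, the interval $[-R,R]$ can be colored measurably with $O(R^{1/k})$ colors so that

$$|\mathbf 1^t(x-x')|\le\Lambda\big(1+|a(x-x')|\big)\tag{16}$$

whenever $x_i$ and $x_i'$ have the same color for every $i$. In other words, once the colors are known, the forms measured by the common causes also determine the common effect, up to a bounded error.

The construction borrows monomial digit sets and self-similar expansions from interference alignment [Motahari et al., 2014; Wu, Shamai and Verdú, 2015].

Write $a=M-\omega\mathbf 1^t$, where $\omega\in\mathbb R^k$ and the $kn$ entries of $M$ satisfy Theorem 2. Fix $\ell$, and put

$$m=\ell^{kn},\qquad m'=(\ell+1)^{kn},\qquad \eta=H^{-m'(k+1)/k-2},\qquad b=H^2/\eta.$$

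Here $H$ is a large integer, and constants do not depend on $H$ until it is fixed below. We use two sets of values at $M$ of integer polynomials.

* $\Gamma$ uses degrees less than $\ell$ in each variable and coefficients in $\{1,\dots,H\}$. It has $H^m$ points, at mutual distances at least $cH^{-m}$.
* $\Gamma'$ uses degrees less than $\ell+1$ and coefficients bounded by $nH$. It has $O(H^{m'})$ points, at mutual distances at least $cH^{-m'}$.

All these values are $O(H)$. For almost every $\omega$ and all large $H$,

$$|\zeta-\omega\zeta_0|\ge\eta\quad\text{for every nonzero }(\zeta_0,\zeta)\in\Gamma'\times(\Gamma')^k.\tag{17}$$

To prove this, restrict $\omega$ to a bounded set. For large $H$, a violation requires $\zeta_0\ne0$ and $|\zeta|\le C|\zeta_0|$. For each $\zeta_0$ there are at most $(C|\zeta_0|H^{m'})^k$ such $\zeta$, and each excludes a set of $\omega$ of measure at most $(2\eta/|\zeta_0|)^k$. The total is $O(H^{m'(k+1)}\eta^k)=O(H^{-2k})$, so the Borel–Cantelli lemma applies. By Fubini's theorem, almost every $a$ has a representation $M-\omega\mathbf 1^t$ for which (17) holds.

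If $y\in(\Gamma-\Gamma)^n$, then $\mathbf 1^ty$ and the entries of $My$ lie in $\Gamma'$. By (17), either $(ay,\mathbf 1^ty)=0$ or $|ay|\ge\eta$. In either case $ay$ and $\mathbf 1^ty$ are $O(H)$. Let

$$\mathcal C=\Big\{\sum_{j=1}^{\lfloor\log_bR\rfloor}b^je_j:\ e_j\in\Gamma\Big\}.$$

A difference of two points of $\mathcal C^n$ has the form $y=\sum_jb^jy^{(j)}$ with $y^{(j)}\in(\Gamma-\Gamma)^n$. Take the largest $j$ for which $(ay^{(j)},\mathbf 1^ty^{(j)})\ne0$, if there is one. For large $H$,

$$|ay|\ge b^j\eta-CHb^{j-1}\ge b^j\eta/2,\qquad|\mathbf 1^ty|\le CHb^j.$$

Thus $|\mathbf 1^ty|\le(CH/\eta)|ay|$ in all cases. The same leading-digit comparison shows that distinct expansions in $\mathcal C$ are at distance at least 1. Fix such an $H$.

The set $\mathcal C$ lies in $[-CR,CR]$. A random translate of $\mathcal C+[-\frac12,\frac12]$, by a shift uniform on a suitable interval of length $O(R)$, contains any given integer of $[-R,R]$ with probability at least $c|\mathcal C|/R$. Hence $O(R\log R/|\mathcal C|)$ translates of $\mathcal C+[-2,2]$ cover $[-R,R]$.

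Color each point by the first translate containing it. Then (16) holds. Moreover,

$$|\mathcal C|\ge cR^{\alpha},\qquad \alpha=\frac{m}{m'(k+1)/k+4}.$$

As $\ell\to\infty$, $\alpha$ tends to $k/(k+1)$. Choosing $\ell$ at the outset so that $1-\alpha<1/k$ proves the claim. Note that $\Lambda$ does not depend on $\theta$.

### C. Decomposing the Density

From now on $R=C\sqrt{\log(1/\varepsilon)}$, with $C$ so large that $Q=[-R,R]^n$ has probability at least $1-\varepsilon$. The coloring partitions $Q$ into $O(R^{n/k})$ product sets, which we call *blocks*. We approximate $f$ on one nonempty block by a sum of nonnegative product functions.

For a small $\delta\in(0,1]$, put $u=ax/\delta$ and $v=\mathbf 1^tx$. Up to a positive product function of $x$, the density equals

$$F(u,v)=\exp(\delta^2|u|^2/2-\theta v^2/2).$$

Let $\phi(y)=\inf\,(v+\Lambda|u-y|)$, the infimum being over the block. This function is $\Lambda$-Lipschitz. By (16), every point of the block satisfies

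$$|v-\phi(y)|\le\Lambda(1+|u-y|)\quad\text{for all }y\in\mathbb R^k.\tag{18}$$

Assume $\theta\Lambda^2\le\delta^2/4$, and let $c_\delta=\delta^k(2\pi)^{-k/2}$. For $y\in\mathbb Z^k$ define

$$P_y=c_\delta F\exp\big(-\delta^2|u-y|^2/2+\theta(v-\phi(y))^2/2\big),\qquad W=\sum_yP_y/F.$$

The quadratic terms cancel in $\log P_y$. Each $P_y$ is therefore a positive product function of $x$.

Fix compactly supported cutoffs $\chi$ on $\mathbb R^k$ and $\chi_0$ on $\mathbb R$. We require that $\sum_{y\in\mathbb Z^k}\chi(u-y)=1$, and that $\chi_0(s)=1$ whenever $|s|\le\Lambda(1+|z|)$ for some $z\in\operatorname{supp}\chi$. Take both in the Gevrey class of order 2, so that their derivatives of order $j$ are bounded by $C^{j+1}(j!)^2$. Put

$$h_y(u,v)=\chi(u-y)\,\chi_0(v-\phi(y))\,(1-W)\,F/P_y .$$

By (18), on the block we have the exact identity

$$F=\sum_yP_y(1+h_y).\tag{19}$$

**The corrections are small.** Extend $W$ and $F/P_y$ holomorphically to the complex neighborhood of radius 1 of the support of $\chi(u-y)\chi_0(v-\phi(y))$. There $|F/P_y|\le C/c_\delta$, uniformly for $\delta,\theta\le1$. If $\theta=0$, Poisson summation gives

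$$W-1=\sum_{z\in\mathbb Z^k\setminus\{0\}}e^{-2\pi^2|z|^2/\delta^2+2\pi iz\cdot u},$$

which is $o(c_\delta)$ on this neighborhood as $\delta\to0$.

For fixed $\delta$, the function $W$ converges to this case as $\theta\to0$. The convergence is uniform in $y$ and $\phi$, by dominated convergence and the bound $|v-\phi(y')|\le C+\Lambda|y-y'|$. Choosing first $\delta$ and then $\theta$, we can thus make $|(1-W)F/P_y|\le\tau$ for any prescribed $\tau>0$. Cauchy's estimates and integration by parts then bound the Fourier transform:

$$|\hat h_y(\xi)|\le C\tau e^{-c\sqrt{|\xi|}}.\tag{20}$$

These constants depend only on the cutoffs. In particular, none of the choices depends on $R$ or on the block.

**Finitely many terms suffice.** Discard from (19) the indices with $|y|>C_1R$. For large $C_1$ their corrections vanish on $Q$, and by (18) their total contribution is at most $\varepsilon F$. There remain $O(R^k)$ indices.

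Expand each remaining $h_y$ in a Fourier series on a cube of side $O(R)$ that contains its support and the image of $Q$. By (20), the moduli of the coefficients sum to at most $C\tau$. We choose $\tau$ so that this is at most $2^{-n}$. The frequencies larger than $C(\log1/\varepsilon)^2$ contribute at most $\varepsilon$. Removing them leaves a real trigonometric polynomial $\tilde h_y$ with $O(R^{5(k+1)})$ terms. Since $W\le2$ on the block, $\sum_yP_y(1+\tilde h_y)$ is within $3\varepsilon F$ of $F$.

**The terms can be made nonnegative.** Because $(u,v)$ is linear in $x$, each cosine term of $\tilde h_y$ expands into $2^{n-1}$ signed products of sines and cosines of single variables. Hence

$$1+\tilde h_y=\Big(1-\sum_j\beta_j\Big)+\sum_j\beta_j\Big(1+\prod_iq_{ji}(x_i)\Big),$$

where $\beta_j\ge0$, $\sum_j\beta_j\le\frac12$ and $|q_{ji}|\le1$. Finally,

$$1+\prod_iq_i=2^{1-n}\sum_{\substack{\sigma\in\{\pm1\}^n\\ \sigma_1\cdots\sigma_n=1}}\ \prod_i(1+\sigma_iq_i),$$

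and every factor on the right is nonnegative.

Multiply by the indicator of the block, restore the product factor of $f$, sum over the blocks and normalize. The result is a mixture of $O(R^{n/k+6k+5})$ product distributions within total variation distance $O(\varepsilon)$ of $f$. With Section VI.A, this establishes our third main result.

**Theorem 6:** Let $1\le k\le n-2$. For almost every $a$ and all sufficiently small $\theta>0$, the normal density (13) has the following properties as $\varepsilon\to0$.

a. Every normal center has dimension at least $n-k-1$.

b. Every mixture of products of normal densities within distance $\varepsilon$ of $f$ has at least $c(\log1/\varepsilon)^{(n-k-1)/2}$ components.

c. With arbitrary links, $N(\varepsilon)=O\big((\log1/\varepsilon)^{3k+3+n/(2k)}\big)$.

**Discussion:**

1. For $k=\lceil\sqrt n\,\rceil$ we have $r\ge n-\sqrt n-2$, while $d=4\sqrt n+6$ suffices. The quadratic bound of Theorem 5 is thus optimal up to a constant factor.

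2. In (13) we have $p\le k+1$, so Theorem 5 forces $4d+3\ge(n-k-1)/(k+1)$. The term $n/k$ in (c) is therefore necessary. For large $n$, a model with $\sqrt n$ common causes has a much smaller exponent than a model with one.

3. By (10), non-normal centers cannot evade the rank conditions by more than a constant factor. What they evade is positivity, the counterpart in higher dimensions of the triangle inequality (2).

## VII. CONCLUSIONS

For normal observations, the correlation conditions of [Xu and Pearl, 1987], completed as in Theorem 1, decide the existence of any monotone causal tree with real hidden variables. Normality of those variables and linearity of their links need not be assumed. For a star with unrestricted links, normal hidden variables are optimal up to a squaring of the dimension, and this squaring does occur.

The second pair of results is asymptotic in the accuracy. The constants in Theorem 6 are large, and $\theta$ must be small, so we make no claim of a practical saving. Whether Theorem 5 extends to all trees, with the topology held fixed, remains open.
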